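# Expressing Acceptable Policies with a Task-Independent Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward function with finite memory can express tasks that Markov reward cannot. Abel et al. [2] show that, once preferences over zero-probability outcomes are excluded, any set of acceptable policies can be made exactly optimal. Their proof builds a separate automaton for each task, which eliminates candidate policies and resets when none remain. We give a simpler proof that uses one memory for all tasks: the set of state-action pairs seen so far. The update is a single union, and the task enters only through a penalty. We also show that neither the hypothesis nor the conclusion can be improved by any other construction.

**Keywords:** Reward, Expressivity, Reward Machines, Markov Decision Process, Reinforcement Learning.

## 1 Introduction

In reinforcement learning, a task is usually conveyed by a reward that depends only on the current state and action. Abel et al. [1] ask whether such a reward can make any prescribed set of policies optimal, and find two obstacles. In *steady state* cases, the task discriminates between policies on the basis of events that never happen. In *entailment* cases, making the good policies optimal forces a bad one to be optimal as well. An example is the XOR task, which asks for different actions in two states.

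Abel et al. [2, Proposition 1] remove the second obstacle by giving the reward a state of its own, as in a reward machine [3]. Theirs is the only earlier proof we know of. Its reward-state is the set of good policies still consistent with the agent's behavior.

**Results Overview.** We keep their idea of rewarding consistency with some good policy, but do not track policies. A policy is a set of state-action pairs, and running it reveals a subset of that set. It is therefore enough to collect the pairs and penalize any collection that lies in no good policy. This memory is the state-action version of the *appearance record* from the theory of infinite games [8]. The proof (Proposition 1) uses only the definition of value. Section 2.1, on which the proof does not depend, shows that the statement is at full strength.

### 1.1 Preliminaries: Tasks, Bundles, and Records

We use the model of [2].

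**Definition 1.** A *Controlled Markov Process* (CMP) $E=(\mathcal S_p,\mathcal A,p,\gamma,s_p^{(0)})$ has finite state and action sets, transitions $p:\mathcal S_p\times\mathcal A\to\Delta(\mathcal S_p)$, a discount $\gamma\in[0,1)$, and a start-state. Let $\Pi$ be the set of *policies*, meaning maps $\mathcal S_p\to\mathcal A$. A *set of acceptable policies* (SOAP) is a non-empty $\Pi_G\subseteq\Pi$. Its members are *good*, and the other policies are *bad*.

**Definition 2.** A *reward bundle* $\mathcal R=(\mathcal S_r,r,f,s_r^{(0)})$ has a finite set $\mathcal S_r$, a reward $r:\mathcal S_r\times\mathcal A\times\mathcal S_p\to\mathbb R$, an update $f:\mathcal S_r\times\mathcal S_p\times\mathcal A\to\mathcal S_r$, and a start-state. The *Split-MDP* $(E,\mathcal R)$ starts at $(s_p^{(0)},s_r^{(0)})$. In state $(s,u)$, action $a$ pays $r(u,a,s)$ and leads to $(s',f(u,s,a))$, where $s'\sim p(s,a)$.

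A *strategy* $\sigma$ is any rule for choosing actions, possibly randomized and dependent on past states and actions. Since the past determines the reward-state, this includes every rule defined on $\mathcal S_p\times\mathcal S_r$.

For a history $h=(s_0,a_0,\dots,s_t,a_t)$ with $s_0=s_p^{(0)}$, let $\mu^\sigma(h)=\gamma^t\Pr^\sigma(h)$, with $0^0=1$. We say that $\sigma$ *can produce* $h$ if $\mu^\sigma(h)>0$. For $\gamma>0$, this just means that $h$ has positive probability. If $R(h)$ is the reward paid on the last step of $h$, the start-state value is

$$V^\sigma=\sum_h\mu^\sigma(h)\,R(h).\tag{1}$$

A strategy is *optimal* if it maximizes (1) among all strategies.

**Definition 3.** The *record* of $h$ is the set $[h]=\{(s_0,a_0),\dots,(s_t,a_t)\}$. We identify each policy $\pi$ with its graph $\{(s,\pi(s)):s\in\mathcal S_p\}$. A set of pairs is *forbidden* if no good policy contains it.

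## 2 Results

Assumption 1 of [2] asks, informally, that the task concern only outcomes of positive probability. We state it as follows.

**Assumption 1.** Every bad policy can produce a history whose record is forbidden.

That is, a policy is rejected only for behavior that can actually occur. Proposition 2 shows that the result fails whenever this assumption does, so nothing is lost by this reading.

**Proposition 1.** *For every CMP $E$ and SOAP $\Pi_G$ there is a reward bundle such that:*

*(a) a strategy is optimal if and only if every history it can produce agrees with some good policy;*

*(b) under Assumption 1, the optimal policies are exactly those in $\Pi_G$.*

### Proof of Proposition 1.

Let $\mathcal S_r$ consist of the subsets of $\mathcal S_p\times\mathcal A$, and set

$$s_r^{(0)}=\varnothing,\qquad f(H,s,a)=H\cup\{(s,a)\},\qquad r(H,a,s)=-\mathbb I\{f(H,s,a)\text{ is forbidden}\}.$$

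Thus $R(h)=-\mathbb I\{[h]\text{ is forbidden}\}$. By (1), $V^\sigma\le 0$, with equality exactly when $\sigma$ can produce no forbidden record. A good policy contains all the records it can produce, so it attains $0$, which is therefore the optimal value. This proves (a). Under Assumption 1, every bad policy can produce a forbidden record, which proves (b). $\square$

We call this the *record bundle*. Part (b) gives $\arg\max_{\pi\in\Pi}V^\pi=\Pi_G$, and hence conditions (i) and (ii) of [2, Proposition 1]. Part (a) also covers agents that read the reward-state. Corollary 1 of [2] follows because good policies ignore the reward-state.

**Corollary 1.** *If the reward-state of the record bundle is hidden from the agent, some deterministic policy on $\mathcal S_p$ is still optimal.*

### 2.1 Sharpness

We first show that no bundle does better.

**Proposition 2.** *Suppose every good policy is optimal under a bundle $\mathcal R'$. Then every strategy that is optimal under the record bundle is optimal under $\mathcal R'$. In particular, if Assumption 1 fails, no bundle has $\Pi_G$ as its set of optimal policies.*

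### Proof of Proposition 2.

Let $V^*$ be the optimal value function of the finite MDP $(E,\mathcal R')$. Let $Q^*(x,a)$ be the reward for $a$ at $x$ plus $\gamma\,\mathbb E[V^*(x')\mid x,a]$. The Bellman optimality equation states that $V^*(x)=\max_aQ^*(x,a)$ [6, Chapter 6].

A history $h$ determines the Split-MDP states $x_0,\dots,x_t$, and hence the gap $\delta(h)=V^*(x_t)-Q^*(x_t,a_t)\ge0$. Telescoping gives the familiar performance difference identity [4],

$$\sum_h\mu^\sigma(h)\,\delta(h)=\sum_{t\ge0}\mathbb E^\sigma\big[\gamma^tV^*(x_t)-\gamma^{t+1}V^*(x_{t+1})\big]-V^\sigma=V^*(x_0)-V^\sigma.\tag{2}$$

So $\sigma$ is optimal under $\mathcal R'$ exactly when $\delta$ vanishes on every history it can produce.

Suppose $\sigma$ is optimal under the record bundle and can produce $h$. By Proposition 1(a), $[h]\subseteq g$ for some good $g$. This $g$ takes each action in $h$ with certainty, so $\mu^g(h)\ge\mu^\sigma(h)>0$. Since $g$ is optimal under $\mathcal R'$, we get $\delta(h)=0$. Hence $\sigma$ is optimal under $\mathcal R'$.

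If Assumption 1 fails, Proposition 1(a) makes some bad policy optimal under the record bundle, and therefore under $\mathcal R'$. $\square$

**When the assumption holds.** Let $\gamma>0$, and suppose a bad policy stays bad when altered at states it never reaches. This excludes the steady state example of [1]. Suppose also that $E$ is deterministic, or that every policy induces an irreducible chain. Then each bad policy $b$ can produce a single history visiting all the states it reaches. Any policy containing that record differs from $b$ only at states $b$ never reaches, and so is bad. Thus Assumption 1 holds.

**Reachability alone is not enough.** Let the start-state lead to one of two absorbing states $x,y$, each with probability $1/2$, whatever the action. Take $\mathcal A=\{0,1\}$, $\gamma>0$, and $\Pi_G=\{\pi:\pi(x)\ne\pi(y)\}$. Every policy reaches every state, and distinct policies have distinct occupancy measures, so this SOAP is *consistent* in the sense of Miura [5].

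However, no run visits both $x$ and $y$. With the first action fixed, the value under any bundle has the form $\alpha(\pi(x))+\beta(\pi(y))$. Indexing policies by $(\pi(x),\pi(y))$ gives

$$V^{01}+V^{10}=V^{00}+V^{11},$$

so the two good policies cannot both beat the two bad ones. The "outcomes" of the informal assumption must therefore be combinations of choices on a single run.

**Agreement at every product state cannot be required.** One might read [2] as asking every optimal map $\mathcal S_p\times\mathcal S_r\to\mathcal A$ to equal a good policy everywhere. This is impossible when $\gamma>0$, $|\mathcal S_r|\ge2$, and two distinct policies $g,g'$ are optimal.

If either policy never reaches some product state, change its action there. Otherwise, by (2), both maximize $Q^*$ everywhere, and we may switch $g$ to $g'$ at one product state where they differ. Either way we obtain an optimal map that depends on the reward-state. This is the usual mixing argument for Markov reward [7]. It is why Proposition 1(a) asks for agreement along histories.

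Finally, one might compare policies only with one another, as in the range-SOAPs and policy orderings of [1]. Proposition 2 does not apply to that weaker notion, but the same memory still does everything that any bundle can do.

**Proposition 3.** *For any bundle $\mathcal R'$, changing only the reward function of the record bundle can give every $\pi\in\Pi$ the value it has under $\mathcal R'$.*

### Proof of Proposition 3.

Let $w(h)=\gamma^t\prod_{i<t}p(s_{i+1}\mid s_i,a_i)$, so that $\mu^\pi(h)=w(h)\,\mathbb I\{[h]\subseteq\pi\}$. If $H$ lies in some policy, then $c(H)=\sum_{h:[h]=H}w(h)$ is at most $1/(1-\gamma)$. When also $c(H)>0$, let $\rho(H)$ be the $w$-weighted mean of the last reward paid by $\mathcal R'$ over the histories with record $H$. Set $\rho=0$ on all other sets, and let $r(H,a,s)=\rho(H\cup\{(s,a)\})$. Grouping (1) by record gives $V^\pi=\sum_{H\subseteq\pi}c(H)\rho(H)$ under both bundles. $\square$

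### 2.2 Discussion

The proof in [2] is already short. The table shows what ours removes.

| | Abel et al. [2] | Record bundle |
|---|---|---|
| Components that depend on the task | States, start-state, update, reward | Reward only |
| Update | Find and delete inconsistent policies | Insert one pair |
| Special case | Reset when no policy remains | None |
| Link from memory to history | Invariant on surviving policies, valid until the first reset | The memory is the record |
| Comparison of values | Left to the reader | Sign of the sum (1) |

Both constructions test the same property. Before its first reset, the automaton of [2] is in state $\{g\in\Pi_G:[h]\subseteq g\}$, which is a function of the record. We therefore claim no saving in the number of reachable reward-states. The simplification is that this set never has to be maintained: the memory can be fixed before the task is known, and the result follows because a sum of non-positive terms vanishes only when every term does.
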